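\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Epistemic Uncertainty with the Neural Tangent Kernel\\ Is a Nearest-Neighbour Distance, up to a Sharp Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several recent methods train extra networks to estimate the posterior variance of the Gaussian Process whose covariance is the Neural Tangent Kernel (NTK). We determine what this variance measures. For ReLU networks with normalized inputs, it equals an explicit nearest-neighbour score up to a factor $O(\sqrt{1+D})$, where $D\le\log_2N$ is the doubling dimension of the $N$ training inputs. This holds for every dataset, test point and noise level, including zero noise, with constants independent of the input dimension. We also find the exact worst case. The smallest variance possible at angle $\theta\le\pi/2$ from the data is $(1+o(1))\,2s\tan(\theta/2)/\sqrt{\ln N}$, where $s$ is the slope of the kernel at the diagonal. As a consequence, the NTK spectrum of an arbitrary input distribution is governed by its $k$-median costs, again up to a sharp factor.
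\end{abstract}

\section{Introduction}

Calvo-Ordoñez, Palla and Ciosek \cite{source}, building on Jacot, Gabriel and Hongler \cite{jacot}, showed how gradient descent can be used for inference in the NTK Gaussian Process (NTK-GP) with noisy observations. They propose the posterior variance as a tool for out-of-distribution detection and for bandit problems. Both uses rely on the variance being large where there is little data.

This property is known in a fixed dimension, with constants that depend on the dimension \cite{pitt}. In infinite dimension it is false: Lévy \cite{levy} showed that Brownian motion indexed by a Hilbert space, which has the same local behaviour as the ReLU NTK-GP, can be predicted exactly from distant observations. Learning problems lie in between, with finitely many points in a very high dimension. This leaves two questions. First, which property of the data does the variance measure? Second, how confident can the posterior become far from all $N$ training points?

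We answer both. The variance measures the distance to the $m$-th nearest training point, with $m$ selected by the noise level. Lévy's phenomenon does occur in finite samples, but it reduces the variance by at most a factor of order $\sqrt{\ln N}$. We compute its leading constant, which is the same for every fixed noise level.

\paragraph{Contributions} We prove two-sided bounds on the NTK-GP variance that hold for all datasets and do not involve the input dimension (Theorem~\ref{thm:main}), and we solve the associated extremal problem asymptotically (Theorem~\ref{thm:sharp}). We deduce two-sided bounds on the NTK spectrum for every input distribution (Theorem~\ref{thm:spec}). These control the effective dimension used in bandit theory and the number of predictors needed by the estimator of \cite{source}.

\section{Preliminaries}

\paragraph{Gaussian Processes} All inputs are unit vectors in $\R^d$, with $d\ge2$ arbitrary. They may be the normalized features of a frozen encoder. The prior covariance is $\Theta(x\cdot x')$, and we observe the process at $x_1,\dots,x_N$ with independent Gaussian noise of variance $\sigma^2\ge0$.

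For a kernel $A$ and a finitely supported signed measure $\mu$, write $A[\mu]=\iint A\,d\mu\,d\mu$. We write $A\preceq A'$ if $A[\mu]\le A'[\mu]$ for all $\mu$. With $\mathbf K=[\Theta(x_i\cdot x_j)]$ and $\mathbf k_x=[\Theta(x\cdot x_i)]$, the posterior variance is $v(x)=\Theta(1)-\mathbf k_x^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf k_x$. Equivalently, it is the error of the best linear predictor:
\begin{equation}\label{eq:var}
v(x)=\min_{w\in\R^N}\ \Theta[\mu_w]+\sigma^2\|w\|^2,\qquad \mu_w=\delta_x-\sum_iw_i\delta_{x_i}.
\end{equation}
This form also covers singular $\mathbf K$.

\paragraph{Neural Tangent Kernel} We consider an infinitely wide fully connected ReLU network with $L\ge1$ hidden layers and weight and bias variances $\sigma_w^2,\sigma_b^2>0$. Its NTK \cite{jacot,lee} is $\Theta=\Theta_{L+1}$, where $\Theta_1(z)=\Sigma_1(z)=\sigma_w^2z+\sigma_b^2$ and
\begin{equation}\label{eq:ntk}
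\rho_l=\frac{\Sigma_l}{\Sigma_l(1)},\qquad
\Sigma_{l+1}=\frac{\sigma_w^2}2\Sigma_l(1)\kappa_1(\rho_l)+\sigma_b^2,\qquad
\Theta_{l+1}=\Sigma_{l+1}+\frac{\sigma_w^2}2\kappa_0(\rho_l)\Theta_l .
\end{equation}
Here $\kappa_0(\cos\varphi)=1-\varphi/\pi$ and $\kappa_1(\cos\varphi)=(\sin\varphi+(\pi-\varphi)\cos\varphi)/\pi$. The slope of the kernel is
\[
s=\lim_{\theta\downarrow0}\frac{\Theta(1)-\Theta(\cos\theta)}\theta .
\]
Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $L,\sigma_w,\sigma_b$. They never depend on $d$, $N$ or the data. We use the network only through the next lemma, a variant of known comparisons with the Laplace kernel \cite{geifman,chenxu,bietti}. Its proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:ntk}
We have $0<s<\infty$ and $\Theta(z)=\sum_{n\ge0}b_nz^n$, where every $b_n>0$ and $n^{3/2}b_n\to s/\sqrt{2\pi}$. Moreover, $\Theta(1)-\Theta(x\cdot x')\le C\|x-x'\|$, and $e^{-\lambda\|x-x'\|}\preceq C\lambda\,\Theta$ for all $\lambda\ge1$.
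\end{lemma}

\paragraph{Doubling Dimension} The doubling dimension of a set is the least $D$ such that each of its subsets splits into at most $2^D$ pieces of at most half that subset's diameter. For $N$ points in $\R^d$, we have $D\le\log_2N$ and $D\le Cd$. Passing to a subset cannot increase $D$.

\section{Method}

Let $d_1(x)\le\dots\le d_N(x)$ be the Euclidean distances from $x$ to the training inputs. We compare the variance with the score
\[
R(x)=\min\Big\{1,\ \min_{1\le m\le N}\Big(d_m(x)+\frac{\sigma^2}m\Big)\Big\},
\]
which Algorithm~\ref{alg} computes without any training. Section~\ref{sec:dist} proves the comparison, Section~\ref{sec:sharp} finds its worst case, and Section~\ref{sec:spec} applies it to the spectrum. Earlier work is discussed in Appendix~\ref{app:related}.

\begin{algorithm}[ht]
\caption{Nearest-Neighbour Score for the Posterior Variance}\label{alg}
\begin{algorithmic}
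\Procedure{Query-Score}{$x$, $x_1,\dots,x_N$, $\sigma^2$}
\State $d_1,\dots,d_N\gets$ the distances $\|x-x_i\|$ in increasing order
\State \Return $\min\{1,\ d_1+\sigma^2,\ d_2+\sigma^2/2,\ \dots,\ d_N+\sigma^2/N\}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Variance and Distance}\label{sec:dist}

\begin{theorem}\label{thm:main}
Let the training inputs have doubling dimension $D$. For every $\sigma^2\ge0$ and every test point $x$,
\[
\frac{c\,R(x)}{\sqrt{1+D}}\ \le\ v(x)\ \le\ C\,R(x).
\]
\end{theorem}

The test point need not lie near the data. For data of bounded intrinsic dimension, the theorem gives the variance everywhere up to a constant factor.

The lower bound is the substantial part. It uses a kernel whose features are indicator functions, so that we can look for features which are active at $x$ and vanish exactly at all distant training points. Let $p$ be the standard Gaussian density on $\R^d$. For $a>0$, define the overlap kernel
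\begin{equation}\label{eq:overlap}
O_a(x,x')=\int_{\R^d}\int_0^\infty \mathbf 1\{u<p(z-ax)\}\,\mathbf 1\{u<p(z-ax')\}\,du\,dz .
\end{equation}
The NTK dominates averages of these kernels (see Appendix~\ref{app:proofs}).

\begin{lemma}\label{lem:overlap}
For every $a_0\ge1$, we have $\int_{a_0}^{2a_0}O_a\,da\preceq Ca_0^2\,\Theta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $w=0$ in \eqref{eq:var} gives $v(x)\le\Theta(1)$. Now let $w$ be uniform on the $m$ nearest training points. By convexity and Lemma~\ref{lem:ntk}, $\Theta[\mu_w]\le Cd_m(x)$, while $\sigma^2\|w\|^2=\sigma^2/m$. This proves the upper bound.

For the lower bound, put $r=R(x)/2$, which we may assume is positive, and $z_i=x_i-x$. Call $i$ \emph{near} if $\|z_i\|<r$ and \emph{far} otherwise. Fix any $w$. If $\sigma^2\|w\|^2\ge r/4$, the objective in \eqref{eq:var} is already large enough, so assume $\sigma^2\|w\|^2<r/4$.

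\emph{Near points.} Let $n$ be their number. If $n\ge1$, then $2r\le d_n(x)+\sigma^2/n<r+\sigma^2/n$. Thus $nr\le\sigma^2$, which is also true for $n=0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:near}
\Big|\sum_{i\in S}w_i\Big|\le\sqrt n\,\|w\|\le\frac12\qquad\text{for every set $S$ of near points.}
\end{equation}

\emph{Far points.} Let $g\sim\mathcal N(0,\mathbf I_d)$ and $M=\max_{i\text{ far}}(g\cdot z_i)_+/\|z_i\|^2$, with $M=0$ if no point is far. For $k\ge0$, the points with $2^kr\le\|z_i\|<2^{k+1}r$ split, for each $j\ge0$, into at most $2^{jD}$ pieces of diameter at most $2^{k+2-j}r$. Dudley's entropy bound \cite{dudley} gives $\E\max(g\cdot z_i)_+\le C2^kr\sqrt{1+D}$ on this shell. Dividing by $4^kr^2$ and summing over $k$, we get $\E M\le W/r$, where $W=C\sqrt{1+D}\ge1$.

\emph{Features that avoid the far points.} Let $a\ge a_0:=8W/r$. Restrict the integral defining $O_a[\mu_w]$ to the region $u<p(z-ax)$. This region has measure one, and a uniform point in it is $z=ax+g$, $u=Up(g)$, with $U$ uniform on $[0,1]$ and independent of $g$. Hence
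\[
O_a[\mu_w]\ \ge\ \E\Big(1-\sum_{i\in S}w_i\Big)^2,\qquad
S=\Big\{i:\ U<\exp\big(a\,g\cdot z_i-\tfrac12a^2\|z_i\|^2\big)\Big\}.
\]
By Markov's inequality and independence, the event $\{M\le a/4,\ U\ge e^{-16}\}$ has probability at least $1/3$. On this event the exponent is at most $-a^2r^2/4\le-16$ for each far $i$, so $S$ contains only near points. Then \eqref{eq:near} gives $O_a[\mu_w]\ge1/12$.

Integrating over $a\in[a_0,2a_0]$ and using Lemma~\ref{lem:overlap}, we obtain $\Theta[\mu_w]\ge c/a_0\ge cR(x)/\sqrt{1+D}$.
\end{proof}

The upper bound came from averaging $m$ labels. So, under the NTK prior, nearest-neighbour regression is Bayes optimal up to a factor $C\sqrt{1+D}$ at every point and for every design, provided that $m$ is chosen as in $R(x)$ and we predict zero when $R(x)=1$.

\subsection{The Exact Worst Case}\label{sec:sharp}

Let $V_N(\theta,\sigma^2)$ be the infimum of $v(x)$ over all dimensions and all sets of $N$ training inputs that make an angle of at least $\theta$ with $x$.

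\begin{theorem}\label{thm:sharp}
For fixed $\theta\in(0,\pi/2]$ and $\sigma^2\ge0$, as $N\to\infty$,
\[
V_N(\theta,\sigma^2)=(1+o(1))\,\frac{2s\tan(\theta/2)}{\sqrt{\ln N}} .
\]
The lower bound is uniform in $\theta$ and $\sigma^2$. In particular, there is a sequence $\eta_N\to0$, depending only on the network, such that for all datasets of size $N\ge2$, all noise levels and all $x$,
\begin{equation}\label{eq:universal}
v(x)\ \ge\ (1-\eta_N)\,\frac{s\,d_1(x)}{\sqrt{\ln N}} .
\end{equation}
The constant $s$ in \eqref{eq:universal} is best possible.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. It shows that the worst-case variance is asymptotic to the tail $\sum_{n\ge m_*}b_n$ at degree $m_*=\ln N/(2\pi\tan^2(\theta/2))$. One family of Blaschke products gives both directions. Its zeros locate the extremal data, and it also supplies the test function for the lower bound.

The same construction shows that no other score which is stable under small distortions of the distances can avoid the factor $\sqrt{\ln N}$.

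\begin{corollary}\label{cor:stable}
Fix $\varepsilon>0$ and $\sigma^2\ge0$. For large $N$ there are two configurations $(x,x_1,\dots,x_N)$ whose corresponding pairwise distances agree within a factor $1+\varepsilon$, such that $v(x)\ge c$ in the first and $v(x)=O(1/\sqrt{\ln N})$ in the second.
\end{corollary}

\subsection{The Spectrum and the Number of Predictors}\label{sec:spec}

Let $P$ be any probability measure on the sphere, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the NTK integral operator on $L^2(P)$. Define the spectral tail and the $k$-median cost by
\[
T_k=\sum_{j>k}\lambda_j,\qquad Q_k=\inf_{|S|\le k}\ \E_{X\sim P}\min\{1,\operatorname{dist}(X,S)\}.
\]
Here $S$ ranges over subsets of the sphere, $T_0=\Theta(1)$ and $Q_0=1$.

\begin{theorem}\label{thm:spec}
Let the support of $P$ have doubling dimension $D$. For every $k\ge1$,
\[
\frac{c\,Q_{2k}}{\sqrt{1+\min\{D,\log_2(2k)\}}}\ \le\ T_k\ \le\ C\,Q_k .
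\]
\end{theorem}

No density or manifold structure is assumed, and $k$ need not be large compared with $d$.

Now let $P$ be the empirical measure of the training inputs, and let $\sigma^2>0$. Regret bounds for neural bandits \cite{zhou,kassraie} are stated through quantities such as
\[
d_{\rm eff}(\sigma^2)=\operatorname{tr}\mathbf K(\mathbf K+\sigma^2\mathbf I)^{-1},\qquad
\ln\det(\mathbf I+\mathbf K/\sigma^2)=\int_{\sigma^2}^\infty d_{\rm eff}(t)\,\frac{dt}t .
\]
Both are determined by the facility location cost $\mathrm{FL}(\sigma^2)=\min_{k\ge0}(k+NQ_k/\sigma^2)$.

\begin{corollary}\label{cor:deff}
For every dataset and every $\sigma^2>0$, we have $c\,\mathrm{FL}(\sigma^2)/\sqrt{1+D}\le d_{\rm eff}(\sigma^2)\le C\,\mathrm{FL}(\sigma^2)$.
\end{corollary}

Finally, consider the estimator of \cite{source}. It trains $k$ predictors on the leading unit eigenvectors $u_j$ of $\mathbf K$, and $k'$ predictors on targets $\epsilon_j\sim\mathcal N(0,\sigma^2\mathbf I)$. With $\mathbf m_x=(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf k_x$, it returns
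\[
\hat v(x)=\Theta(1)-\sum_{j\le k}N\lambda_j(\mathbf m_x\cdot u_j)^2-\frac1{k'}\sum_{j\le k'}(\mathbf m_x\cdot\epsilon_j)^2,
\]
where the last term is omitted if $k'=0$.

\begin{corollary}\label{cor:pred}
For every dataset, $1\le k\le N$ and $k'\ge0$,
\[
\frac{c\,Q_{2k}}{\sqrt{1+\min\{D,\log_2(2k)\}}}\ \le\ \frac1N\sum_i\E\,\hat v(x_i)\ \le\ C\,Q_k+\frac2N\sum_iv(x_i).
\]
\end{corollary}

Thus $k$ predictors resolve the data about as finely as $k$ cluster centres do. The three results of this subsection are proved in Appendix~\ref{app:proofs}.

\section{Examples}

\paragraph{A Circle} The experiment in \cite{source} maps scalar inputs onto a circle. Take $N$ equally spaced points on a circle and fix $\sigma^2>0$. Then $D=O(1)$, and $Q_k$ has order $1/k$ for $1\le k\le N/4$. By Corollary~\ref{cor:deff}, the average variance on the training set, $\sigma^2d_{\rm eff}/N$, has order $N^{-1/2}$. By Corollary~\ref{cor:pred}, order $\sqrt N$ eigenvector predictors are necessary and sufficient to match this average within a constant factor. Algorithm~\ref{alg} is within a constant factor at every test point.

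\paragraph{A High-Dimensional Sphere} Let $P$ be uniform on the sphere in $\R^d$, and let $k=4^d$. Polynomials of degree at most $d$ span at most $k$ dimensions, so $T_k\le\sum_{n>d}b_n\le C/\sqrt d$. A cap of Euclidean radius $1/64$ has measure at most $64^{1-d}$, so $2k$ such caps cover at most half of the sphere and $Q_{2k}\ge1/128$. The square-root factor in Theorem~\ref{thm:spec} is therefore necessary.

\paragraph{Smooth Activations} For softplus, the activation used in the experiment of \cite{source}, the NTK is infinitely differentiable on $[-1,1]$. Its coefficients $b_n$ therefore decay faster than every power of $n$. Inequalities \eqref{eq:star} and \eqref{eq:rem} below then give $V_N=O((\ln N)^{-q})$ for every $q$, so Theorem~\ref{thm:main} fails for this activation.

\section{Conclusions}

The epistemic uncertainty of a wide ReLU network is a noise-adjusted distance to the training data, up to the square root of their intrinsic dimension. It is therefore guaranteed to register distant inputs in any ambient dimension, and Theorem~\ref{thm:sharp} gives the exact strength of this guarantee. The results concern infinite width, fixed depth and normalized inputs. They compare magnitudes, and do not imply that the variance and the score rank all test points in the same order.

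\appendix

\section{Related Work}\label{app:related}

\paragraph{Epistemic Uncertainty} The link between regularized training and the noisy NTK-GP is developed in \cite{source,followup}. Other estimators of its variance appear in \cite{he,wilson,richer,zanger}. These works take the variance as their target, whereas we describe the target itself. Liu et al.\ \cite{liu} argued that uncertainty should track the distance to the data, and Sun et al.\ \cite{sun} detect outliers by nearest-neighbour distances between normalized features. Theorem~\ref{thm:main} gives such detectors a Bayesian interpretation. Upper bounds on GP variances through local sample counts are known \cite{lederer}, and we claim no novelty for ours. The score $R$ is close to the radius of Mettu and Plaxton \cite{mp}.

\paragraph{Local Nondeterminism} The closest earlier result is due to Pitt \cite{pitt}: Brownian motion indexed by $\R^d$ has conditional variance at least $c_dr$ given its values outside a ball of radius $r$. Related bounds are standard in kernel interpolation \cite{schaback}, and a factor $1/\sqrt d$ appears in Ball's eigenvalue bound for distance matrices \cite{ball}. These bounds vanish as $d\to\infty$ with $N$ fixed. Lévy \cite{levy} and Berman \cite{berman} studied determinism in infinite dimension. Our extremal data make Lévy's idea of averaging over orthogonal directions quantitative. To our knowledge, the lower bound of Theorem~\ref{thm:main} and the asymptotics of Theorem~\ref{thm:sharp} are new.

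\paragraph{Neural Tangent Kernel Spectra} Eigenvalue asymptotics in fixed dimension are known for the uniform measure on the sphere \cite{geifman,bietti} and for regular densities \cite{vy}. Lifshits, Linde and Shi \cite{lls} used local nondeterminism to study Gaussian fields under general measures, also in fixed dimension. Work on scaling laws relates learning curves and spectra to nearest-neighbour distances under lattice or manifold models \cite{spigler,bahri}. Theorem~\ref{thm:spec} gives a relation of this kind for all distributions, uniformly in the dimension.

\paragraph{Proof Techniques} The features in \eqref{eq:overlap} are indicators of random balls, as in ball partitions \cite{charikar}. Chaining over shells of a doubling set follows Indyk and Naor \cite{indyk}. Random hyperplane partitions are known to generate the Laplace kernel \cite{ot}. Our rational functions are of the Zolotarev--Newman type \cite{newman}. The volume sampling step is from \cite{gs,belhadji}, and the use of singularity analysis for the NTK is from \cite{chenxu}.

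\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ntk}]
The functions $\kappa_0,\kappa_1$ have nonnegative Taylor coefficients that sum to one, and infinitely many are positive. Since $\rho_1$ is affine with two positive coefficients, every coefficient of $\kappa_0(\rho_1)$ is positive. The recursion \eqref{eq:ntk} then gives $b_n>0$ for all $n$.

Both $\kappa_0$ and $\kappa_1$ map the open unit disc into itself. Hence $\Theta$ is analytic on $\{|\rho_1(z)|<1\}$, which contains the closed unit disc except for $z=1$.

Near $z=1$, put $\zeta=\sqrt{1-z}$. We claim that $1-\rho_l$ is $\zeta^2$ times an analytic function of $\zeta$ that is positive at $0$. This is clear for $l=1$. If it holds for $l$, then $\varphi_l=\arccos\rho_l=2\arcsin\sqrt{(1-\rho_l)/2}$ is analytic in $\zeta$, with $\varphi_l(0)=0<\varphi_l'(0)$. The claim for $l+1$ follows because $1-\rho_{l+1}$ is a positive multiple of $1-\kappa_1(\cos\varphi_l)=\varphi_l^2/2+O(\varphi_l^3)$.

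So $\Theta$ is analytic in $\zeta$ near $0$. The $\Sigma_l$ have no linear term in $\zeta$, and each $\kappa_0(\rho_l)=1-\varphi_l/\pi$ has a negative one. As $\arccos z\sim\sqrt2\,\zeta$, we get
\[
\Theta(z)=\Theta(1)-\sqrt2\,s\sqrt{1-z}+O(|1-z|),\qquad 0<s<\infty .
\]
This gives the bound on $\Theta(1)-\Theta(x\cdot x')$.

The transfer theorem \cite{fo} states the following. Suppose $f$ is analytic on $\{|z|<1+\delta,\ z\ne1,\ |\arg(z-1)|>\alpha\}$ for some $\delta>0$ and $\alpha<\pi/2$, and $f(z)=f(1)-A\sqrt{1-z}+O(|1-z|)$ there as $z\to1$. Then its $n$-th coefficient is $An^{-3/2}/(2\sqrt\pi)+O(n^{-2})$. Applied to $\Theta$, it gives $n^{3/2}b_n\to s/\sqrt{2\pi}$. Applied to $e^{-\sqrt{2-2z}}$, it shows that the coefficients of the Laplace kernel are at most $Cb_n$. Each $(x\cdot x')^n$ is positive semidefinite, so $e^{-\|x-x'\|}\preceq C\Theta$. Finally,
\begin{equation}\label{eq:mix}
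e^{-\lambda\|x-x'\|}=\frac\lambda{2\sqrt\pi}\int_0^\infty t^{-3/2}e^{-\lambda^2/(4t)}\,e^{-t\|x-x'\|^2}\,dt .
\end{equation}
Gaussian kernels are positive semidefinite, so $e^{-\lambda\|x-x'\|}\preceq\lambda e^{-\|x-x'\|}$ for $\lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
The kernel $O_a(x,x')$ is the integral of the minimum of two Gaussian densities. It therefore equals the probability that a standard normal variable exceeds $a\|x-x'\|/2$ in absolute value. Writing this probability in polar coordinates (Craig's formula \cite{craig}) gives
\[
O_a(x,x')=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{a^2\|x-x'\|^2}{8\sin^2\varphi}\Big)\,d\varphi .
\]
Substitute $a=\sqrt{8t}\sin\varphi$ and put $y=a_0/\sqrt{8t}$. Then $\int_{a_0}^{2a_0}O_a\,da=\int_0^\infty\omega(t)e^{-t\|x-x'\|^2}dt$, where
\[
\omega(t)=\frac{2\sqrt2}{\pi\sqrt t}\int_0^{\pi/2}\sin\varphi\ \mathbf 1\{y\le\sin\varphi\le2y\}\,d\varphi .
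\]
This vanishes for $t<1/8$, since then $y>1$. The integrand is at most $2y$ and is supported on $\varphi\le\pi y$, so $\omega(t)\le a_0^2t^{-3/2}$. Now compare with \eqref{eq:mix} at $\lambda=1$ and apply Lemma~\ref{lem:ntk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Let $\phi$ be a feature map for $\Theta$. For a finite set $S$, the noiseless posterior variance $v_S(x)$ is the squared distance from $\phi(x)$ to the span of $\phi(S)$. The tail $T_k$ is the least mean squared distance from $\phi(X)$ to a subspace of dimension at most $k$. Hence $T_k\le\E\,v_S(X)$ whenever $|S|\le k$, and Theorem~\ref{thm:main} gives $T_k\le CQ_k$.

For the lower bound, we find a subset $S$ of the support with $|S|\le2k$ and $\E\,v_S(X)\le2T_k$. Its doubling dimension is at most $\min\{D,\log_2(2k)\}$, so Theorem~\ref{thm:main} with $\sigma^2=0$ completes the proof.

Let $e_r$ be the $r$-th elementary symmetric function of the $\lambda_j$. If $e_{2k}=0$, the features of the support span fewer than $2k$ dimensions, and we take a spanning set. Otherwise, write $\mathbf K_S$ for the kernel matrix of a tuple $S$. Mercer's theorem and the Cauchy--Binet formula give $\int\det\mathbf K_S\,dP^r(S)=r!\,e_r$. Draw $S$ with density proportional to $\det\mathbf K_S$ with respect to $P^{2k}$. Since $\det\mathbf K_{(S,x)}=v_S(x)\det\mathbf K_S$,
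\[
\E_S\E_X\,v_S(X)=(2k+1)\frac{e_{2k+1}}{e_{2k}} .
\]
Every set of $2k+1$ indices contains at least $k+1$ indices larger than $k$, so $(k+1)e_{2k+1}\le T_ke_{2k}$. The expectation is thus at most $2T_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deff}]
The effective dimension $\sum_jN\lambda_j/(N\lambda_j+\sigma^2)$ is within a factor two of
\[
\sum_j\min\{1,N\lambda_j/\sigma^2\}=\min_{k\ge0}\,(k+NT_k/\sigma^2).
\]
By Theorem~\ref{thm:spec}, and trivially for $k=0$, the $k$-th expression on the right lies between $c(2k+NQ_{2k}/\sigma^2)/\sqrt{1+D}$ and $C(k+NQ_k/\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pred}]
Put $\nu_j=N\lambda_j$. Diagonalizing $\mathbf K$ gives $\sum_iv(x_i)=\sum_j\sigma^2\nu_j/(\nu_j+\sigma^2)$ and
\[
\sum_i\E\,\hat v(x_i)=\sum_j\Big(\nu_j-\frac{\mathbf 1\{j\le k\}\,\nu_j^3+\mathbf 1\{k'>0\}\,\sigma^2\nu_j^2}{(\nu_j+\sigma^2)^2}\Big).
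\]
A term with $j>k$ lies in $[3\nu_j/4,\nu_j]$. A term with $j\le k$ lies in $[0,2\sigma^2\nu_j/(\nu_j+\sigma^2)]$. Sum these bounds and apply Theorem~\ref{thm:spec}.
\end{proof}

\section{Details on the Worst Case}\label{app:sharp}

We prove Theorem~\ref{thm:sharp} and Corollary~\ref{cor:stable}. Set
\[
\ell=\ln N,\qquad \tau=\tan^2(\theta/2)\in(0,1],\qquad \beta=\frac s{\sqrt{2\pi}},\qquad m_*=\frac\ell{2\pi\tau}.
\]
By Lemma~\ref{lem:ntk}, $\sum_{n\ge m}b_n\sim2\beta/\sqrt m$. The claimed value of $V_N$ is $(1+o(1))\,2\beta/\sqrt{m_*}$.

Both directions use $G(y)=-\ln\tanh(|y|/2)=2\sum_{n\text{ odd}}e^{-n|y|}/n$. This function is positive and decreases in $|y|$. It satisfies
\begin{equation}\label{eq:G}
\int_0^\infty G=\frac{\pi^2}4,\qquad
\Big|\frac{\cosh y-\cosh y'}{\cosh y+\cosh y'}\Big|=e^{-G(y-y')-G(y+y')}.
\end{equation}
For a step size $\delta>0$, put $y_j=(j-\frac12)\delta$ for $j\ge1$. The points $\pm y_j$ form a grid of spacing $\delta$. For a power series $u$, we write $\|u\|_2$ for the $\ell^2$ norm of its coefficients, which equals its normalized $L^2$ norm on the unit circle.

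\subsection{Lower Bounding the Variance}

We construct a function of small norm that is close to one at $x$ and very small on the data. Without noise, small values are not enough, because the weights $w$ can be arbitrarily large. The first lemma shows that these values can be removed exactly at low cost, however close the training points are to each other.

\begin{lemma}\label{lem:interp}
Let $Z$ be a set of at most $N+1$ unit vectors, with $N\ge2$. Let $f:Z\to\R$ be bounded by $\varepsilon$ and $\varepsilon\Lambda$-Lipschitz, with $\Lambda\ge1$. Then every signed measure $\mu$ on $Z$ satisfies
\[
\Big(\int f\,d\mu\Big)^2\le C\varepsilon^2\Lambda N\ell\ \Theta[\mu].
\]
\end{lemma}

\begin{proof}
Take a Poisson process of triples $(g,b,t)\in\R^d\times\R\times\R_+$ with intensity $\sqrt{\pi/2}\,p(g)\,dg\,db\,dt$. For $k\ge0$, the hyperplanes $\{z:g\cdot z=b\}$ with $t\le2^k$ cut $Z$ into a partition $\mathcal P_k$. These partitions are nested, and $z,z'$ share a cell with probability $e^{-2^k\|z-z'\|}$. By Lemma~\ref{lem:ntk},
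\[
\E\sum_{S\in\mathcal P_k}\mu(S)^2\le C2^k\Theta[\mu].
\]
The largest cell diameter $\Delta_k$ satisfies $\Pr(\Delta_k\ge t)\le(N+1)^2e^{-2^kt}$, so $\E\Delta_k^2\le C4^{-k}\ell^2$.

Fix an ordering of $Z$. On each cell of $\mathcal P_k$, let $f_k$ equal the value of $f$ at the first point of the cell. Put $f_{-1}=0$. Almost surely $f_k=f$ for large $k$. The difference $f_k-f_{k-1}$ is constant on each of the at most $N+1$ cells of $\mathcal P_k$. It is bounded by $2\varepsilon$, and for $k\ge1$ also by $\varepsilon\Lambda\Delta_{k-1}$. Telescoping, and applying Cauchy--Schwarz to the sum over cells and to the expectation, gives
\[
\Big|\int f\,d\mu\Big|\le C\varepsilon\sqrt{N\Theta[\mu]}\,\sum_{k\ge0}2^{k/2}\min\{1,2^{-k}\Lambda\ell\}\le C\varepsilon\sqrt{\Lambda N\ell\,\Theta[\mu]} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:filter}
For every $\eta\in(0,1)$ there is a real rational function $\Phi$ such that $|\Phi|\le1$ on the closed right half-plane, $\Phi(0)=1$, $a:=-\Phi'(0)>0$, and $|\Phi|\le e^{-A}$ on $[1,\infty)$, where $A=(1-\eta)\pi a/2$.
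\end{lemma}

\begin{proof}
For small $\delta$, put $A_\delta=\frac2\delta\int_\delta^\infty G-1$ and $q=\lceil A_\delta/\ln2\rceil$. Consider
\[
\Phi(\xi)=\Big(1+\frac\xi q\Big)^{-q}\ \prod_{j=1}^J\frac{\cosh y_j-\xi}{\cosh y_j+\xi}.
\]
Every factor has modulus at most one on the half-plane. For $\xi\ge q$, the first factor is at most $e^{-A_\delta}$.

Now let $\xi=\cosh y\in[1,q]$. On either side of $y$, the $k$-th nearest grid point is within $k\delta$. By \eqref{eq:G}, the infinite product therefore has modulus at most $\exp(-2\sum_{k\ge1}G(k\delta))\le e^{-A_\delta-1}$. It converges uniformly on $[1,q]$, so for large $J$ we have $|\Phi|\le e^{-A_\delta}$ on all of $[1,\infty)$.

Finally, $a=1+2\sum_{j\le J}1/\cosh y_j\le3+\pi/\delta$, while $A_\delta\sim\pi^2/(2\delta)$ as $\delta\to0$. Thus $A_\delta\ge(1-\eta)\pi a/2$ once $\delta$ is small.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
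For a real power series $h=\sum h_nz^n$, put $\|h\|_H^2=\sum h_n^2/b_n$. Since
\[
\Theta[\mu]=\sum_nb_n\Big\|\int x'^{\otimes n}d\mu(x')\Big\|^2\ge\sum_nb_n\Big(\int(x\cdot x')^nd\mu(x')\Big)^2,
\]
Cauchy--Schwarz gives
\begin{equation}\label{eq:dual}
\Big|\int h(x\cdot x')\,d\mu(x')\Big|\le\|h\|_H\,\Theta[\mu]^{1/2}.
\end{equation}

\emph{The test function.} Fix $\eta\in(0,1)$ and take $\Phi,a,A$ from Lemma~\ref{lem:filter}. Choose a smooth $\psi$ with compact support in $(1,\infty)$ such that $\int\psi=1$ and $\int t^{3/2}\psi(t)^2dt\le(1+\eta)/2$. It can be obtained by approximating $t^{-3/2}/2$. In the rest of this proof, constants and $o(1)$ terms may depend on $\eta$, but not on $\tau$ or the data. Define
\[
\xi(z)=\frac{1-z}{\tau(1+z)},\qquad F=\Phi\circ\xi,\qquad k=\Big\lceil\frac{(1+\eta)\ell}{2A}\Big\rceil,\qquad m=\Big\lceil\frac{ka}{2\tau}\Big\rceil,
\]
\[
g(z)=\frac1m\sum_{n\ge0}\psi\Big(1+\frac nm\Big)z^n,\qquad h=F^kg .
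\]
Then $m=(1+o(1))\frac{1+\eta}{1-\eta}m_*$ and $k\le k/\tau\le Cm$. Also $h(1)=g(1)=1+o(1)$.

As $\Phi$ is rational and bounded on the half-plane, $|\Phi'(\xi)|\le C(1+|\xi|)^{-2}$ there. Moreover, $|\xi'|=|1+\tau\xi|^2/(2\tau)$. Hence $F$ is analytic on the closed unit disc, where $|F|\le1$ and $|F'|\le C/\tau$.

\emph{Its norm.} For $|t|\le\pi$ we have $|F(e^{it})-e^{iat/(2\tau)}|\le Ct^2/\tau^2$. This is trivial for $|t|\ge\tau$, and otherwise follows by Taylor expansion from $\xi(e^{it})=-i\tan(t/2)/\tau$. Therefore
\[
|F(e^{it})^k-e^{imt}|\le Cm^2t^2/k+|t| .
\]
Smoothness of $\psi$ gives $\|(1-z)^jg\|_2\le Cm^{-j-1/2}$ for $j=0,1,2$, and $\|g'\|_2\le C\sqrt m$. So $u=h-z^mg$ satisfies $\|u\|_2\le C/(k\sqrt m)$ and $\|u'\|_2\le C\sqrt m$. Since $1/b_n\le C(n+1)^{3/2}$, Hölder's inequality yields
\[
\|u\|_H^2\le C\|u\|_2^{1/2}\big(\|u\|_2+\|u'\|_2\big)^{3/2}\le C\sqrt{m/k}=o(\sqrt m).
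\]
By a Riemann sum, $\|z^mg\|_H^2=(1+o(1))\beta^{-1}\sqrt m\int t^{3/2}\psi^2$. Thus
\begin{equation}\label{eq:norm}
\|h\|_H^2\le(1+\eta+o(1))\,\frac{\sqrt m}{2\beta}.
\end{equation}

\emph{Its values on the data.} Let $\alpha\in[\theta,\pi)$. Then $\xi(\cos\alpha)=\tan^2(\alpha/2)/\tau\ge1$, so $|F(\cos\alpha)|\le e^{-A}$. Since $\frac d{d\alpha}\xi(\cos\alpha)=\sqrt{\xi/\tau}\,(1+\tau\xi)$, we have $|\frac d{d\alpha}F(\cos\alpha)|\le C/\sqrt\tau$. Also $|g(\cos\alpha)|\le C$, and the inequality $|\frac d{d\alpha}\cos^n\alpha|\le\sqrt n$ gives $|\frac d{d\alpha}g(\cos\alpha)|\le C\sqrt m$. With $\varepsilon=CN^{-(1+\eta)/2}$, we conclude that
\[
|h(\cos\alpha)|\le\varepsilon,\qquad \Big|\frac d{d\alpha}h(\cos\alpha)\Big|\le C\varepsilon\Big(\frac k{\sqrt\tau}+\sqrt m\Big)\le C\varepsilon\sqrt{\ell m}.
\]
By continuity these bounds hold at $\alpha=\pi$ too.

Put $f(x)=0$ and $f(x_i)=h(x\cdot x_i)$. The angle to $x$ is a $\frac\pi2$-Lipschitz function on the sphere, and $\|x-x_i\|\ge\sqrt\tau\ge c/\sqrt m$. So Lemma~\ref{lem:interp} applies with $\Lambda=C\sqrt{\ell m}$. For every $w$ it gives
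\[
\Big(\int f\,d\mu_w\Big)^2\le CN^{-\eta}\ell^{3/2}\sqrt m\ \Theta[\mu_w]=o(\sqrt m)\,\Theta[\mu_w].
\]

\emph{Conclusion.} We have $h(1)=\int h(x\cdot x')\,d\mu_w(x')-\int f\,d\mu_w$. Combining the last display with \eqref{eq:dual} and \eqref{eq:norm},
\[
\Theta[\mu_w]\ \ge\ (1-o(1))\,\frac{(1-\eta)^{1/2}}{(1+\eta)^{3/2}}\,\frac{2\beta}{\sqrt{m_*}}\qquad\text{for every }w .
\]
As $\eta$ is arbitrary, \eqref{eq:var} gives the lower bound, uniformly in $\theta$ and $\sigma^2$. For \eqref{eq:universal}, we may assume $d_1(x)>0$. Let $\theta$ be the smaller of $\pi/2$ and the angle from $x$ to its nearest training point. Then $2\tan(\theta/2)\ge d_1(x)$.
\end{proof}

\subsection{Data That Attain the Bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
Fix $\eta\in(0,1)$ and $Y>0$. Here constants may depend on $\eta,Y,\theta,\sigma^2$. Set
\[
\delta=\frac{\pi^2}{(1-\eta)\ell},\qquad J=\lfloor Y/\delta\rfloor,\qquad t_j=\tau\cosh y_j,\qquad c_j=\frac{1-t_j}{1+t_j}\qquad(1\le j\le J).
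\]
The $c_j$ are at most $\cos\theta$ and lie in a fixed compact subset of $(-1,1)$.

\emph{The data.} Work in $\R^{N+1}$. For each $j$, take $N_0=\lfloor N/J\rfloor$ points of the form $c_jx+(1-c_j^2)^{1/2}u$. Every point has its own direction $u$, and these directions are orthonormal and orthogonal to $x$. Give each point of group $j$ the weight $w_j/N_0$. Add any remaining points to the first group with weight zero.

Distinct points in groups $i$ and $j$ have inner product $c_ic_j$, also when $i=j$. Expanding \eqref{eq:var} gives
\begin{equation}\label{eq:star}
v(x)\le\sum_{n\ge0}b_nE_n^2+\frac{\Theta(1)+\sigma^2}{N_0}\sum_jw_j^2,\qquad E_n=1-\sum_jw_jc_j^n .
\end{equation}

\emph{The weights.} Let $B_j(z)=(z-c_j)/(1-c_jz)$ and $B=\prod_jB_j$. Choose
\[
w_j=\frac{1+c_j}{\prod_{i\ne j}B_i(c_j)}.
\]
Since $B(1)=1$ and $B_i(1/z)=1/B_i(z)$, partial fractions give
\[
\frac{B(z)}{1-z}=\frac1{1-z}-\sum_j\frac{w_j}{1-c_jz}=\sum_{n\ge0}E_nz^n .
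\]
If some $c_j$ is zero, the identity follows by continuity.

We have $B_i(c_j)=(t_i-t_j)/(t_i+t_j)$. For fixed $j$, the numbers $y_j-y_i$ and $y_j+y_i$ with $i\ne j$ are distinct nonzero multiples of $\delta$. By \eqref{eq:G},
\[
|w_j|\le2\exp\Big(2\sum_{k\ge1}G(k\delta)\Big)\le2e^{\pi^2/(2\delta)}=2N^{(1-\eta)/2}.
\]
The last term of \eqref{eq:star} is therefore $O(\ell^2N^{-\eta})$.

\emph{The error.} Note that $B_j'(1)=1/t_j$, and put
\[
m=\Big\lceil\sum_j\frac1{t_j}\Big\rceil=(1+o(1))\,(1-\eta)\,m_*\cdot\frac2\pi\int_0^Y\frac{dy}{\cosh y}.
\]
Both $m$ and $J$ have order $\ell$. The sequence $r_n=E_n-\mathbf 1\{n\ge m\}$ has generating function $(B-z^m)/(1-z)$. On the unit circle, $|B_j|=1$ and $|B_j(e^{it})-e^{it/t_j}|\le Ct^2$. Hence $|B(e^{it})-e^{imt}|\le C\min\{1,mt^2+|t|\}$, and
\[
\sum_nr_n^2\le C\int_0^\pi\frac{\min\{1,mt^2+t\}^2}{t^2}\,dt\le C\sqrt m .
\]
On $|z|=1/2$, all $|B_j|$ are bounded by a fixed $q<1$, so Cauchy's estimate gives $|E_n|\le2^{n+1}q^J$. Thus there is a fixed $\gamma\in(0,1)$ such that $|r_n|\le Ce^{-cm}$ for $n\le\gamma m$. It follows that
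\begin{equation}\label{eq:rem}
\sum_nb_nr_n^2\le Ce^{-cm}+C\sqrt m\,\sup_{n>\gamma m}b_n ,
\end{equation}
which is $O(1/m)$ by Lemma~\ref{lem:ntk}. By the triangle inequality, $\sum_nb_nE_n^2=(1+o(1))\sum_{n\ge m}b_n$. So $v(x)\le(1+o(1))\,2\beta/\sqrt m$.

Letting $\eta\to0$ and $Y\to\infty$ after $N\to\infty$ proves the upper bound. These datasets have $d_1(x)\ge2\sin(\theta/2)$, so letting $\theta\to0$ shows that the constant in \eqref{eq:universal} is best possible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
For the first configuration, take $N+1$ orthonormal vectors. Then \eqref{eq:dual} with $h(z)=z$ gives $v(x)\ge b_1$. For the second, use the construction above with $\theta=\pi/2$, $\eta=1/2$ and a small fixed $Y$. It has $v(x)=O(1/\sqrt{\ln N})$. All inner products between distinct points are at most $\tanh^2(Y/2)$ in absolute value. For small $Y$, all distances are therefore within a factor $1+\varepsilon$ of $\sqrt2$.
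\end{proof}

\end{document}
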